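# Smooth and Singular Decision Boundaries under Wasserstein Regularization of the 0-1 Loss

Claude

*Autonomous unpublished manuscript*

To leading order in the radius, $p$-Wasserstein distributionally robust classification with 0-1 loss penalizes the weighted area of the decision boundary. Area penalties produce smooth minimizers up to dimension seven. We ask whether the exact robust problem also produces smooth boundaries, and find that the answer depends on $p$. In the plane, for positive continuous class densities and $p<2+2\sqrt2$, every optimal classifier has a $C^{1,1}$ boundary at every radius. The threshold is sharp: for each finite $p\ge 2+2\sqrt2$, two crossing lines are the unique optimal boundary for a Gaussian mixture at suitable radii. More generally, the Simons cone in $\mathbb R^{2m}$ is optimal for an explicit model if $2m+p\ge4+2\sqrt2$, and is never optimal for it otherwise. In particular, singular optimal classifiers exist for every finite $p$ from dimension six on.

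*Key words:* zero-one loss; distributionally robust classification; decision boundary; regularity; Simons cone

## 1. Introduction

Let $\mathbb Q$ be the law of a feature–label pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $\mathbb Q(X\in A,Y=\pm1)=\int_Af_\pm$. A classifier is a continuous function $F:\mathbb R^d\to\mathbb R$. It is correct on the event $E_F=\{YF(X)>0\}$, and its decision boundary is $\Gamma=\{F=0\}$. Classifiers with the same sign everywhere are identified. For $p\in[1,\infty)$ and $\rho>0$, consider

$$\max_F\ \mathcal A(F),\qquad \mathcal A(F):=\inf_{\mathbb P:\,\mathcal W_p(\mathbb P,\mathbb Q)\le\rho}\mathbb P(E_F),\tag{P}$$

where $\mathcal W_p$ uses the Euclidean distance on features and does not allow labels to change.

Yang and Gao [18] expanded such worst-case probabilities for a fixed event and a small radius. For a smooth compact boundary, their result reads

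$$\mathbb Q(E_F)-\mathcal A(F)\simeq(p+1)^{\frac1{p+1}}\big(\mathfrak g(0)\rho\big)^{\frac p{p+1}},\qquad \mathfrak g(0)=\int_\Gamma(f_++f_-)\,d\mathcal H^{d-1}.\tag{1}$$

By concavity, a minimizer of the nominal error plus the right-hand side of (1) also minimizes the error plus a multiple of the weighted area. For smooth positive densities it is therefore smooth when $d\le7$ [14], whatever the value of $p$. This raises a question: *does Wasserstein regularization itself make the optimal decision boundary regular?*

**Theorem (Informal).** *Consider positive continuous class densities. If $d=2$ and $p<2+2\sqrt2$, every optimal decision boundary is a $C^{1,1}$ curve near each of its points. If $2\lfloor d/2\rfloor+p\ge4+2\sqrt2$ and $d\ge2$, there are analytic densities and radii for which the only optimal boundary is a singular cone.*

We make two comments.

(I) The expansion (1) cannot detect this transition. Below the largest distance over which the adversary moves mass, (P) amounts to *maximizing* $\int\operatorname{dist}(x,\Gamma)^p\,dx$. For this functional, the cones we study have the same stability criterion as the Simons cone has for area in dimension $d+p+1$.

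(II) The order $p$ affects the topology of the classifier. In the plane, $p=1$ and $p=2$ remove every crossing of the decision boundary, while $p=5$ can keep one.

The regularity proof assumes nothing about $\Gamma$, not even that it has measure zero. It uses a monotonicity formula on the sublevel sets of $|x|^2-\operatorname{dist}(x,\Gamma)^2$, followed by a one-dimensional argument that turns flatness into a curvature bound. The singular examples rest on an explicit family of barriers that works down to the critical exponent.

### 1.1. Related Literature

Duality for worst-case probabilities is developed in [3, 11, 18]. Ho-Nguyen and Wright [13] treat (P) over linear classifiers.

The closest regularity result concerns adversarial training, which corresponds to $p=\infty$. Bungert, García Trillos and Murray [5] show that *some* minimizer has a $C^{1,1/3}$ boundary. García Trillos and Murray [12] derive optimality conditions for smooth boundaries. Morris, Murray and Stinson [15] bound the distance to the Bayes classifier, and note that a priori regularity of the minimizers they consider is not known. For the related Minkowski-type perimeter with a volume term, Cesaroni et al. [7] exhibit irregular minimizers and ask for a regularity theory. Averages of this perimeter over the radius, which are unweighted relatives of our functional, appear in [2, 8]; the former also uses Lipschitz level-set functions. We know of no earlier regularity theorem, or singular optimal cone, for (P) with finite $p$.

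Several of our tools are borrowed. The balance condition on rays adapts an argument of Evans and Gangbo [10]. Blowing up and testing cones with Hardy's inequality comes from minimal surface theory [16]. Our monotone quantity is in the spirit of Weiss [17] and uses a convex function of Asplund [1]. Proving that a cone is optimal with a foliation by subsolutions follows Bombieri, De Giorgi and Giusti [4] and De Philippis and Paolini [9].

Section 2 derives optimality conditions, Section 3 treats regularity, and Section 4 constructs singular solutions. Section 5 lists what remains open. The proofs are in the appendices.

## 2. Duality and Optimality Conditions

Write $t^\pm=\max(\pm t,0)$, and let $\mathrm{Lip}$ be the set of 1-Lipschitz functions. For $h>0$, put

$$\Psi_h(x,t)=f_+(x)\min(t^+,h)^p+f_-(x)\min(t^-,h)^p,\qquad\Phi_h(v)=\int\Psi_h(x,v(x))\,dx.$$

A *signed distance function* is a function $u\in\mathrm{Lip}$ with nonempty zero set $\Gamma$ and $|u|=\operatorname{dist}(\cdot,\Gamma)$. A classifier $F$ with $\Gamma\neq\varnothing$ is represented by $u=\operatorname{sign}(F)\operatorname{dist}(\cdot,\Gamma)$.

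Strong duality [3, 11], in the form [18, (D)], states that

$$\mathcal A(F)=\sup_{\lambda>0}\big\{\mathbb E_{\mathbb Q}\min\big(1,\lambda\operatorname{dist}((X,Y),E_F^c)^p\big)-\lambda\rho^p\big\}.$$

The distance here equals $(Yu(X))^+$. For a classifier $v\in\mathrm{Lip}$, it is at least $(Yv(X))^+$. Setting $\lambda=h^{-p}$ gives

$$\mathcal A(F)=\sup_{h>0}\frac{\Phi_h(u)-\rho^p}{h^p},\qquad \mathcal A(v)\ge\frac{\Phi_h(v)-\rho^p}{h^p}\quad(v\in\mathrm{Lip},\ h>0).\tag{D}$$

**Lemma 1.** *Problem (P) has a solution. If a solution has nonempty boundary and signed distance $u$, then for some $h>0$ the pair $(u,h)$ maximizes $h^{-p}(\Phi_h(v)-\rho^p)$ over $\mathrm{Lip}\times(0,\infty)$. In particular, $u$ maximizes $\Phi_h$ over $\mathrm{Lip}$.*

A *ray* of a signed distance function $u$ is a maximal nondegenerate segment, possibly unbounded, along which $u$ increases at unit speed. Its relative interior is an *open ray*. We use two standard facts about 1-Lipschitz functions [6, 10].

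- At a point of an open ray, $u$ is differentiable and $\nabla u$ is the direction of the ray. Hence no other ray passes through that point.
- The endpoints of all rays form a Lebesgue null set.

A point outside $\Gamma$ is joined by a ray to each of its nearest points in $\Gamma$. Thus open rays cover almost all of $\Gamma^c$, and each has the form

$$\{y+s\nu:\ -\tau_-<s<\tau_+\},\qquad u(y+s\nu)=s,$$

with *foot* $y\in\Gamma$, unit direction $\nu$, and lengths $\tau_\pm\in[0,\infty]$.

At small scales, the densities become constants $\alpha_\pm>0$ and the truncation at $h$ disappears. Put $\psi(t)=\alpha_+(t^+)^p+\alpha_-(t^-)^p$. We call $w\in\mathrm{Lip}$ a *local maximizer* if $\int(\psi(v)-\psi(w))\le0$ for every $v\in\mathrm{Lip}$ that equals $w$ outside a bounded set.

**Lemma 2 (Balance).** *Let $u$ be a signed distance function and $U$ a measurable union of open rays.*

(I) *If $u$ maximizes $\Phi_h$, then $\int_U\partial_t\Psi_h(x,u(x))\,dx=0$.*

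(II) *If $u$ is a local maximizer without unbounded rays and $U$ is bounded, then $\int_U\psi'(u)\,dx=0$.*

Balance forces a ray that is long on one side of $\Gamma$ to be comparably long on the other.

**Lemma 3 (Extension).** *Let $d=2$, let the signed distance function $u$ maximize $\Phi_h$, and let $f_\pm$ be positive and continuous near $x_0\in\Gamma$. There is $\gamma\in(0,1]$ such that every $z$ near $x_0$ has a nearest point $y\in\Gamma$ with*

$$u\big(y+\gamma(y-z)\big)=-\gamma u(z).\tag{2}$$

## 3. Regularity when the Order is Below the Threshold

**Theorem 1.** *Let $d=2$, $1\le p<2+2\sqrt2$ and $\rho>0$, and let $F$ solve (P). Suppose $f_\pm$ are positive and continuous near $x_0\in\Gamma$. Then, near $x_0$ and after a rotation, $\Gamma$ is the graph of a $C^{1,1}$ function, with $F>0$ on one side and $F<0$ on the other.*

### 3.1. Blow-up Limits

Fix $\alpha_\pm$ and $\gamma$. Let $\mathcal M$ consist of the signed distance functions $w$ on $\mathbb R^2$ that vanish at $0$, are local maximizers, and have property (2) at every $z$. Write $w_r(x)=w(rx)/r$. We call $w$ *flat* if $w(x)=x\cdot\nu$ for a unit vector $\nu$. Convergence of functions is always locally uniform.

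**Lemma 4.**

(I) *In any dimension, let $u$ maximize $\Phi_h$ with $u(x_0)=0$, and let $f_\pm$ be positive and continuous near $x_0$. Every limit of $u(x_0+r_j\,\cdot)/r_j$ with $r_j\downarrow0$ is a local maximizer for $\alpha_\pm=f_\pm(x_0)$. In the setting of Lemma 3, it belongs to $\mathcal M$.*

(II) *The class $\mathcal M$ is compact and invariant under $w\mapsto w_r$.*

(III) *A nonflat $w\in\mathcal M$ has no unbounded ray.*

### 3.2. Instability of Cones

On $\mathbb R^m\times\mathbb R^m$, define

$$u_0(x',x'')=(|x'|-|x''|)/\sqrt2.$$

This is the signed distance to the Simons cone $\{|x'|=|x''|\}$, which is a pair of crossing lines when $m=1$.

**Proposition 1.** *We have $d+p\ge4+2\sqrt2$ in each of the following cases.*

(I) *$d=2$ and $\mathcal M$ contains a nonflat function that is positively homogeneous of degree one.*

(II) *$d=2m$, $\alpha_+=\alpha_-$, and $u_0$ is a local maximizer.*

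To see where the threshold comes from, put $n=d+p$. Displacing the cone produces a gain from the convexity of $\psi$, with coefficient at least $n-1$. Bending it produces a loss, whose best coefficient is the Hardy constant $(n-2)^2/4$. The two agree at $n=4+2\sqrt2$.

### 3.3. From Cones to Regularity

Our monotone quantity is infinite for flat functions and finite for all other members of $\mathcal M$. Since it decreases with the scale, a nonflat member converges at large scales, along a subsequence, to a nonflat cone. This gives the first of the next two results.

**Proposition 2.** *If $p<2+2\sqrt2$, every member of $\mathcal M$ is flat.*

**Proposition 3.** *Let $p\in[1,\infty)$. In the setting of Lemma 3, suppose $u(x_0+r_j\,\cdot)/r_j$ converges to a flat function for some $r_j\downarrow0$. Then $\Gamma$ is a $C^{1,1}$ graph near $x_0$, and $u$ changes sign across it.*

*Proof of Theorem 1.* By Lemma 1, the signed distance $u$ maximizes some $\Phi_h$. By Arzelà–Ascoli and Lemma 4, it has a blow-up limit at $x_0$ that lies in $\mathcal M$. This limit is flat by Proposition 2, so Proposition 3 applies. □

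## 4. Singularities when the Order Reaches the Threshold

Let $m\ge1$ and $d\ge2m$, and write $x=(x',x'',x''')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$. For $\mu>0$, consider

$$f_+(x)=Ce^{-|x|^2/2}\cosh(\mu|x'|),\qquad f_-(x)=Ce^{-|x|^2/2}\cosh(\mu|x''|),\tag{3}$$

where $C$ normalizes $\mathbb Q$. These densities are positive and analytic, and their Bayes classifier is $u_0$. For $d=2$, this is the XOR Gaussian mixture, with one class centered at $(\pm\mu,0)$ and the other at $(0,\pm\mu)$.

**Theorem 2.** *Let $p\in[1,\infty)$, and let $\mathbb Q$ be given by (3).*

(I) *If $2m+p<4+2\sqrt2$, then $u_0$ does not solve (P) for any $\mu>0$ and $\rho>0$.*

(II) *If $2m+p\ge4+2\sqrt2$, then for every sufficiently large $\mu$ there is a nonempty open interval of radii for which $u_0$ is the unique solution of (P).*

The main step is the following result for a fixed dual variable.

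**Proposition 4.** *Let $2m+p\ge4+2\sqrt2$ and $240/\mu\le h\le\mu/30$. Then $u_0$ maximizes $\Phi_h$ over $\mathrm{Lip}$, and every maximizer has the same sign as $u_0$ everywhere.*

In the variables $a=|x'|$ and $b=|x''|$, its proof pushes any competitor up to $u_0$ using the barriers

$$u_\lambda(a,b)=\min_{0\le\theta\le\pi/4}\Big\{a\cos\theta-b\sin\theta-\lambda(\cos2\theta)^{1/\sqrt2}\Big\},\qquad\lambda\ge0.\tag{4}$$

The same family serves all admissible $p$ and $m$. Table 1 collects our conclusions.

**Table 1.** Optimal decision boundaries for smooth positive densities and $p<\infty$

| Dimension | Leading-order model (1) | Exact problem (P) |
|---|---|---|
| $2$ | smooth | always $C^{1,1}$ if and only if $p<2+2\sqrt2$ |
| $3$ | smooth | can be singular if $p\ge2+2\sqrt2$ |
| $4,5$ | smooth | can be singular if $p\ge2\sqrt2$ |
| $\ge6$ | smooth for $d\le7$ | can be singular for every $p$ |

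## 5. Concluding Remarks

We have determined exactly which finite Wasserstein orders force a regular decision boundary in the plane. For $d\in\{3,4,5\}$, we have not proved regularity in any range of $p$. The stability computation suggests $d+p<4+2\sqrt2$ as the correct condition. Also, the radii constructed in Theorem 2 are exponentially small in $\mu^2$, but they depend on the distribution. We do not claim that the singularities persist as $\rho\to0$ with $\mathbb Q$ fixed.

## References

[1] Asplund E (1969) Čebyšev sets in Hilbert space. *Trans. Amer. Math. Soc.* 144:235–240.

[2] Barchiesi M, Kang SH, Le TM, Morini M, Ponsiglione M (2010) A variational model for infinite perimeter segmentations based on Lipschitz level set functions. *Multiscale Model. Simul.* 8:1715–1741.

[3] Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44:565–600.

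[4] Bombieri E, De Giorgi E, Giusti E (1969) Minimal cones and the Bernstein problem. *Invent. Math.* 7:243–268.

[5] Bungert L, García Trillos N, Murray R (2023) The geometry of adversarial training in binary classification. *Inf. Inference* 12:921–968.

[6] Caffarelli L, Feldman M, McCann R (2002) Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15:1–26.

[7] Cesaroni A, Dipierro S, Novaga M, Valdinoci E (2018) Minimizers for nonlocal perimeters of Minkowski type. *Calc. Var. Partial Differential Equations* 57:64.

[8] Chambolle A, Morini M, Ponsiglione M (2012) A nonlocal mean curvature flow and its semi-implicit time-discrete approximation. *SIAM J. Math. Anal.* 44:4048–4077.

[9] De Philippis G, Paolini E (2009) A short proof of the minimality of Simons cone. *Rend. Semin. Mat. Univ. Padova* 121:233–241.

[10] Evans LC, Gangbo W (1999) Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137(653).

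[11] Gao R, Kleywegt AJ (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48:603–655.

[12] García Trillos N, Murray R (2022) Adversarial classification: Necessary conditions and geometric flows. *J. Mach. Learn. Res.* 23.

[13] Ho-Nguyen N, Wright SJ (2023) Adversarial classification via distributional robustness with Wasserstein ambiguity. *Math. Program.* 198.

[14] Maggi F (2012) *Sets of Finite Perimeter and Geometric Variational Problems* (Cambridge University Press).

[15] Morris R, Murray R, Stinson K (2026) On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

[16] Simons J (1968) Minimal varieties in Riemannian manifolds. *Ann. of Math.* 88:62–105.

[17] Weiss GS (1999) A homogeneity improvement approach to the obstacle problem. *Invent. Math.* 138:23–50.

[18] Yang Z, Gao R (2022) Wasserstein regularization for 0-1 loss. Preprint.

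## Appendix EC.1: Proofs for Section 2

*Proof of Lemma 1.* The best classifier without zeros has accuracy $A_0=\max_\pm\mathbb Q(Y=\pm1)\ge1/2$. Suppose it is not optimal. By (D), there are pairs $(u_j,h_j)$ whose values tend to $\sup\mathcal A>A_0$. Since $h^{-p}\Phi_h\le1$, eventually $h_j\ge\rho$.

Let $w_j$ be $u_j/h_j$ clipped to $[-1,1]$. Along a subsequence, $w_j\to w$ and $h_j\to h\in[\rho,\infty]$. By dominated convergence, $h_j^{-p}\Phi_{h_j}(u_j)=\Phi_1(w_j)\to\Phi_1(w)$. If $h=\infty$, then $w$ is constant and $\Phi_1(w)\le A_0$, a contradiction. So $hw\in\mathrm{Lip}$, and it solves (P) by (D).

Now let $u$ represent a solution. The continuous function $h\mapsto h^{-p}(\Phi_h(u)-\rho^p)$ tends to $-\infty$ at $0$ and to $0$ at $\infty$. Its supremum is at least $1/2$, so it is attained. The inequality in (D) shows that the resulting pair is a joint maximizer. □

*Proof of Lemma 2.* Denote the integrand by $\omega$. It is defined almost everywhere on $U$, because $\nabla u\ne0$ there and so each level set of $u$ meets $U$ in a null set. For compact $A\subset U$, put

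$$\delta(x)=\min_{z\in A}\{u(x)-u(z)+|x-z|\}\ge0,\qquad v_\epsilon=u+(\epsilon-\delta)^+.$$

The function $v_\epsilon$ is the maximum of $u$ and the functions $u(z)+\epsilon-|\cdot-z|$, $z\in A$, so it lies in $\mathrm{Lip}$.

In case (II), the set $\{\delta<\epsilon\}$ is bounded for small $\epsilon$. Otherwise there would be $z_i\in A$ and $|x_i|\to\infty$ with $u(z_i)-u(x_i)\ge|z_i-x_i|-o(1)$. A limit of the segments $[z_i,x_i]$ would then lie in an unbounded ray.

Thus $v_\epsilon$ is admissible in both cases. Differentiating at $\epsilon=0^+$ by dominated convergence gives $\int_{\{\delta=0\}}\omega\le0$. The set $\{\delta=0\}$ contains $A$ and is contained in $U$ up to endpoints of rays. Exhausting $U$ by compact sets gives $\int_U\omega\le0$. Lowering $u$ in the same way gives the reverse inequality. □

Before proving Lemma 3, we put the balance condition in pointwise form for $d=2$.

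Suppose $u(z)=u(z')$, and the ray through $z$ has direction $\nu$ and extends by $l$ on both sides of $z$. Then $|z\pm l\nu-z'|\ge l$. If the same holds at $z'$ with direction $\nu'$, then also $|z-z'\pm l(\nu+\nu')|\ge2l$. Squaring these inequalities yields, respectively,

$$|\nu\cdot(z'-z)|\le\frac{|z'-z|^2}{2l},\qquad|\nu-\nu'|\le\frac{|z-z'|}l.\tag{EC.1}$$

A *Lipschitz family* is a collection of distinct rays indexed by $t$ in a Borel set $S\subset\mathbb R$, with Lipschitz feet $y(t)$ and directions $\nu(t)$. Countably many such families contain all rays. Indeed, fix rationals $q$ and $l>0$, and consider the points of $\{u=q\}$ whose ray extends by $l$ on both sides. By (EC.1), they locally lie on a Lipschitz graph, on which $\nu$ and $y=z-q\nu$ are Lipschitz.

For a Lipschitz family, the map $(t,s)\mapsto y(t)+s\nu(t)$ is injective on $\{-\tau_-<s<\tau_+\}$. Its Jacobian $J_t(s)=|\det(y'+s\nu',\nu)|$ is the absolute value of an affine function of $s$. If $u$ maximizes $\Phi_h$, apply Lemma 2(I) and the area formula to every Borel subfamily. For almost every $t\in S$, we get

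$$\int_0^{\min(\tau_+,h)}s^{p-1}f_+(y+s\nu)J_t(s)\,ds=\int_0^{\min(\tau_-,h)}s^{p-1}f_-(y-s\nu)J_t(-s)\,ds.\tag{EC.2}$$

*Proof of Lemma 3.* Choose $r_0\le h$ so that $0<c_1\le f_\pm\le c_2$ on $B(x_0,3r_0)$. By the area formula, almost every $z\in B(x_0,r_0)\setminus\Gamma$ lies on an open ray for which (EC.2) holds and $J_t\not\equiv0$. By symmetry, assume $r=u(z)>0$, and let $J^*=\max_{[-r,r]}J_t$.

Norms on the space of affine functions are equivalent, so $\int_0^rs^{p-1}J_t\ge c_pr^pJ^*$ with $c_p>0$ depending only on $p$. If $\tau_-<\gamma r$, then (EC.2) gives $c_1c_p\le c_2\gamma^p$. This is false for small $\gamma$, so (2) holds at $z$. The set of points with property (2) is closed and contains $\Gamma$. It therefore contains $B(x_0,r_0)$. □

## Appendix EC.2: Proofs for Section 3

### EC.2.1. Proof of Lemma 4

Let $u_j\to w$ in $\mathrm{Lip}$. Let $v\in\mathrm{Lip}$ equal $w$ outside a compact subset of an open ball $B$, and put $\epsilon_j=\sup_B|u_j-w|$. Define

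$$v_j=\max\big(v-\epsilon_j,\min(u_j,v+\epsilon_j)\big)\ \text{ on }B,\qquad v_j=u_j\ \text{ elsewhere}.$$

Then $v_j=u_j$ near $\partial B$, so $v_j\in\mathrm{Lip}$. Also $v_j\to v$.

In (I), the rescaled function $u_j$ maximizes the functional with densities $f_\pm(x_0+r_j\,\cdot)$ and truncation $h/r_j$. Comparing $u_j$ with $v_j$ and passing to the limit shows that $w$ is a local maximizer. The same argument applies to limits of local maximizers. Being a signed distance function and property (2) both pass to limits, by taking convergent subsequences of nearest points. Dilation invariance follows from the homogeneity of $\psi$. This proves (I) and (II).

For (III), property (2) extends an unbounded ray to a full line $y+\mathbb R\nu$. Then

$$s-|x-y-s\nu|\le w(x)\le|x-y+s\nu|-s\qquad(s>0).$$

Letting $s\to\infty$ gives $w(x)=(x-y)\cdot\nu$, which is flat because $w(0)=0$. □

### EC.2.2. Proof of Proposition 1

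Let $w$ be the homogeneous local maximizer, and put $n=d+p$ and $r(x)=(|x|^2-w(x)^2)^{1/2}$. We first verify three properties in each case.

- The map $x\mapsto(r(x),w(x))\in\mathbb R^2$ is 1-Lipschitz.
- It sends Lebesgue measure to a multiple of $r^{d-2}\varpi(s/r)\,dr\,ds$, where $\varpi$ is bounded and has compact support.
- The function $I(\xi)=\int\psi(\sigma+\xi)\varpi(\sigma)\,d\sigma$ is $C^2$ near $0$, with

$$I'(0)=0,\qquad I''(0)\ge p(n-1)I(0).\tag{EC.3}$$

*Case (I).* The zero function is not a local maximizer, so $\{w\neq0\}$ is nonempty. By Lemma 4(III), each of its components is a sector of opening less than $\pi$. By (2), across each side of this sector lies an adjacent sector of the opposite sign.

Let $\vartheta_\pm$ be the half-openings of two adjacent sectors, and put $T_\pm=\tan\vartheta_\pm$. The ray crossing their common side at distance $r$ from the origin has $\tau_\pm=rT_\pm$. Lemma 2(II), applied to the rays with $1<r<2$, gives $\alpha_+T_+^p=\alpha_-T_-^p$.

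Going around the origin, the same two openings therefore alternate. The plane is tiled by $j$ sectors of each sign, with $j(\vartheta_++\vartheta_-)=\pi$. As $\vartheta_\pm<\pi/2$, we have $j\ge2$, and hence $T_+T_-\le1$.

The map $(r,w)$ is continuous and is an isometry between consecutive bisectors. It is thus 1-Lipschitz, with $\varpi=\mathbf 1_{(-T_-,T_+)}$. Consequently

$$(p+1)I(\xi)=\alpha_+(T_++\xi)^{p+1}+\alpha_-(T_--\xi)^{p+1}.$$

This gives $I'(0)=0$ and $I''(0)/I(0)=p(p+1)/(T_+T_-)\ge p(n-1)$.

*Case (II).* We may take $\psi(t)=|t|^p$. Here $r=(|x'|+|x''|)/\sqrt2$, so $(r,w)$ is 1-Lipschitz and $\varpi(\sigma)=(1-\sigma^2)^{m-1}$ on $(-1,1)$.

The derivative of $\psi'(\sigma+\xi)(1-\sigma^2)^m$ in $\sigma$ integrates to zero over $(-1,1)$. With $t=\sigma+\xi$, substitute $1-\sigma^2=1-\xi^2+2\xi t-t^2$, $t\psi''=(p-1)\psi'$ and $t\psi'=p\psi$. When $p=1$, read $\psi''=2\delta_0$. The result is

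$$(1-\xi^2)I''+2(p+m-1)\xi I'=p(p+2m-1)I,\qquad|\xi|<1.\tag{EC.4}$$

Since $I$ is even, (EC.3) follows.

*Second variation.* Fix $\zeta\in C_c^\infty(0,\infty)$. Let $D_\epsilon(r,s)$ be the planar signed distance to the graph $s=-\epsilon\zeta(r)$, positive above it. Then $v_\epsilon=D_\epsilon(r,w)$ lies in $\mathrm{Lip}$. Because $|w|/r$ is bounded, $v_\epsilon=w$ outside a fixed bounded set.

The graph has curvature $O(\epsilon)$. Hence, on bounded sets and for small $\epsilon$, $D_\epsilon$ is smooth in $(\epsilon,r,s)$. Expanding $|\nabla D_\epsilon|=1$ and $D_\epsilon(r,-\epsilon\zeta)=0$ gives

$$D_\epsilon=(s+\epsilon\zeta)\big(1-\tfrac12\epsilon^2\zeta'^2\big)+O(\epsilon^3).$$

Since $\psi$ is $p$-homogeneous and locally Lipschitz,

$$\begin{aligned}\int(\psi(v_\epsilon)-\psi(w))&=C\int r^{n-1}\Big[I(\epsilon\zeta/r)\big(1-\tfrac p2\epsilon^2\zeta'^2\big)-I(0)\Big]dr+O(\epsilon^3)\\&=\frac{C\epsilon^2}2\int\big[I''(0)r^{n-3}\zeta^2-pI(0)r^{n-1}\zeta'^2\big]dr+o(\epsilon^2),\end{aligned}$$

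with $C>0$. Local maximality and (EC.3) imply $(n-1)\int r^{n-3}\zeta^2\le\int r^{n-1}\zeta'^2$ for all $\zeta$. The best constant in this Hardy inequality is $(n-2)^2/4$. Hence $n-1\le(n-2)^2/4$, which for $n\ge3$ means $n\ge4+2\sqrt2$. □

### EC.2.3. Proof of Proposition 2

For $w\in\mathcal M$ with zero set $\Gamma$, define

$$\ell_w(x)=\tfrac12\big(|x|^2-w(x)^2\big)=\sup_{y\in\Gamma}\big(x\cdot y-\tfrac12|y|^2\big).$$

This function is convex and nonnegative, and it vanishes at $0$. With $\eta(t)=(1-t)^+$, put

$$M(w)=\int_{\mathbb R^2}\int_0^{w(x)}\psi'(s)\,\eta\Big(\frac{|x|^2-s^2}2\Big)ds\,dx.$$

The inner integral is nonnegative and vanishes outside $\{\ell_w\le1\}$.

*Step 1: $M(w)$ is finite exactly when $w$ is not flat.* If $\{\ell_w\le1\}$ is unbounded, it contains a half-line from $0$. By convexity, $\ell_w=0$ on this half-line, which then lies in an unbounded ray. So for nonflat $w$, the set $\{\ell_w\le1\}$ is bounded by Lemma 4(III), and $M(w)<\infty$.

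For $w=x_2$, take $|x_1|\le1/2$, $x_2\ge1$ and $s\in[x_2-1/(4x_2),x_2]$. There the factor $\eta$ is at least $1/2$. The inner integral is thus at least a constant times $x_2^{p-2}$, and $M(w)=\infty$ because $p\ge1$.

*Step 2: monotonicity.* Let $w$ be nonflat, and put $\beta=x\cdot\nabla w-w$. Then $\beta=0$ almost everywhere on $\Gamma$, and $\partial_rw_r=\beta$ at $r=1$ almost everywhere. By dominated convergence,

$$\frac d{dr}M(w_r)\Big|_{r=1}=\int_{\Gamma^c}\psi'(w)\,\beta\,\eta(\ell_w)\,dx.$$

On an open ray with foot $y$ and direction $\nu$, we have $\beta=y\cdot\nu$ and $\ell_w-\beta w=|y|^2/2$. Hence $\beta\,\eta(\ell_w-\beta w)$ is bounded and constant on each open ray. It vanishes unless $|y|\le\sqrt2$. The rays with such feet form a bounded set, since otherwise a limit of them would be an unbounded ray.

Lemma 2(II) and approximation by simple functions show that this function integrates to zero against $\psi'(w)$. Therefore

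$$\frac d{dr}M(w_r)\Big|_{r=1}=\int_{\Gamma^c}\psi'(w)\,\beta\,\big[\eta(\ell_w)-\eta(\ell_w-\beta w)\big]dx\le0.\tag{EC.5}$$

The integrand is nonpositive because $\psi'(w)$ has the sign of $w$ and $\eta$ is nonincreasing. Equality forces $\beta=0$ almost everywhere on $\{\ell_w<1\}$.

Applying this to every dilation shows that $r\mapsto M(w_r)$ is nonincreasing. If it is constant, then $\beta=0$ almost everywhere on $\{\ell_w<r^2\}$ for every $r$, so $w$ is homogeneous.

*Step 3: passage to large scales.* Suppose $w\in\mathcal M$ is not flat. Then $M(w_r)$ decreases to a finite limit $M_\infty$ as $r\to\infty$. Take $r_j\to\infty$ with $w_{r_j}\to\bar w\in\mathcal M$. Fatou's lemma gives $M(\bar w)\le M_\infty$, so $\bar w$ is not flat.

Fix $t>0$. By Step 1, $\ell_{\bar w_t}>1$ on some circle centered at $0$. For large $j$, the same holds for $\ell_{w_{tr_j}}$ on this circle and, by convexity, outside it. Hence $M(\bar w_t)=\lim_jM(w_{tr_j})=M_\infty$.

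By Step 2, $\bar w$ is homogeneous. Proposition 1(I) now gives $p\ge2+2\sqrt2$. □

### EC.2.4. Proof of Proposition 3

Rotate so that the limit is $x_2$. We write $u$, $\Gamma$, $f_\pm$ and $h$ for the $j$-th rescaled objects, and $o(1)$ for quantities that tend to zero uniformly as $j\to\infty$. On $[-6,6]^2$, we have $|u-x_2|\le\epsilon=o(1)$ and $f_\pm=\alpha_\pm+o(1)$, and (2) holds there. Also $h\to\infty$.

Fix $l_\pm\in(0,1]$ with $\alpha_+l_+^p=\alpha_-l_-^p$, and put $l=\gamma\min(l_+,l_-)$. Any piece of a ray in $[-6,6]^2$ of length at least $l/3$ has direction $e_2+o(1)$, because $u$ increases along it at unit speed.

*Step 1: long rays.* Call a ray with foot in $[-3,3]^2$ *long* if $\tau_+\ge l_+$ or $\tau_-\ge l_-$. By (2), a long ray has $\tau_\pm\ge l$. If $y$ is its foot and $\tilde y\in\Gamma\cap[-3,3]^2$, then

$$|\tilde y_2-y_2|\le o(1)\,|\tilde y-y|.\tag{EC.6}$$

This follows from (EC.1) when $|\tilde y-y|\le\sqrt\epsilon$, and from $|y_2|,|\tilde y_2|\le\epsilon$ otherwise.

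A long ray is therefore determined by the abscissa $t$ of its foot. Let $S_\pm$ be the compact set of abscissae for which $\tau_\pm\ge l_\pm$. By (EC.1) and (EC.6), the long rays form a Lipschitz family over $S=S_+\cup S_-$. Put $g(t)=-\nu_1(t)$, so that $g=o(1)$.

*Step 2: curvature where only one side is long.* For almost every $t\in S$, both $y'$ and $\nu'$ are orthogonal to $\nu$, and $y_1'=1$. Hence $\nu'=-g'y'$ and $J_t(s)=|y'|\,|1-sg'|$.

If $y,\tilde y$ are nearest points in $\Gamma$ to $z,\tilde z$, then

$$(z-\tilde z)\cdot(y-\tilde y)\ge0.\tag{EC.7}$$

Apply this to $z=y(t)+s\nu(t)$ for each rational $s$, and differentiate along the set of $t$ whose open ray reaches level $s$. For almost every $t$, we obtain $1-sg'(t)\ge0$ on $(-\tau_-,\tau_+)$.

For almost every $t\in S_+\setminus S_-$ with $g'(t)<0$, equation (EC.2) now yields

$$(\alpha_+-o(1))\,l_+^p\Big(1+\frac p{p+1}l_+|g'(t)|\Big)\le(\alpha_-+o(1))\,l_-^p.$$

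By the choice of $l_\pm$ and the symmetric argument,

$$g'\ge-o(1)\ \text{ a.e. on }S_+\setminus S_-,\qquad g'\le o(1)\ \text{ a.e. on }S_-\setminus S_+.\tag{EC.8}$$

*Step 3: the gaps of $S_\pm$.* For $t\in S_+$, the point $z(t)=y(t)+l_+\nu(t)$ has abscissa $\pi(t)=t-l_+g(t)$. On $[-4,4]\times[l_+/2,2]$, we have $\nabla u=e_2+o(1)$ almost everywhere. So chords between the points $z(t)$, which lie on one level set, have slope $o(1)$. Together with (EC.6) and (EC.7), this shows that $\pi$ is nondecreasing on $S_+$.

For each $\xi\in[-2.5,2.5]$, there is a point $(\xi,l_++o(1))$ at which $u=l_+$. A ray through it has its foot within $o(1)$ of $(\xi,0)$. Hence $\pi(S_+)\supset[-2.5,2.5]$, and $S_+$ is $o(1)$-dense in this interval.

By monotonicity, $\pi$ must take equal values at the two ends of any gap of $S_+$ that meets $[-2,2]$. Let $g_+$ be the extension of $g|_{S_+}$ by linear interpolation. Then $g_+'=1/l_+$ on $[-2,2]\setminus S_+$. In the same way, the interpolant $g_-$ of $g|_{S_-}$ has $g_-'=-1/l_-$ on $[-2,2]\setminus S_-$.

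*Step 4: conclusion.* The function $G=g_+-g_-$ is Lipschitz on $[-2,2]$, and $G=o(1)$. It vanishes on $Z=S_+\cap S_-$, so $G'=0$ almost everywhere there. By (EC.8) and Step 3, for large $j$ we have $G'\ge1/2$ almost everywhere outside $Z$.

Since $G$ is small, $Z$ meets both $[-2,-1]$ and $[1,2]$. Since $G$ is nondecreasing, it vanishes on $[-1,1]$. Thus $[-1,1]\setminus Z$ is null and relatively open, and hence empty.

By (EC.6), $\Gamma\cap([-1,1]\times[-3,3])$ is the graph of $y_2(t)$. Its derivative $g/\sqrt{1-g^2}$ is Lipschitz. Finally, $u(t,\pm3)$ has sign $\pm$, so $u$ is positive above the graph and negative below it. □

## Appendix EC.3: Proofs for Section 4

### EC.3.1. A One-Dimensional Inequality

Put $c=1-1/\sqrt2$. For $\chi\in(0,1]$ and $\xi=c\chi$, define

$$k=\frac{\chi}{2c+(1-c)\chi^2}=\frac{N\xi}{1+L\xi^2},\qquad N=3+2\sqrt2,\quad L=7+5\sqrt2.$$

Since $c>1/4$,

$$\frac1k-1-\xi=\frac{(1-\chi)\big(2c-(1-2c)\chi\big)}\chi\ge0.\tag{EC.9}$$

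**Lemma EC.1.** *Let $2m+p\ge4+2\sqrt2$ and $I(\xi)=\int_{-1}^1|\sigma+\xi|^p(1-\sigma^2)^{m-1}d\sigma$. Then $I'>pkI$ on $(0,c]$.*

*Proof.* For a function $q$ of $\xi$, put

$$\mathcal E_{p,m}[q]=(1-\xi^2)(q'+pq^2)+2(p+m-1)\xi q-(p+2m-1).$$

By (EC.4), the function $K=I'/(pI)$ satisfies $\mathcal E_{p,m}[K]=0$, and $K(0)=0$. With $p_*=2+2\sqrt2=N-1$, substitution gives

$$\mathcal E_{p_*,1}[k]=-N\,\frac{(4+\sqrt2)\xi^2+(38+27\sqrt2)\xi^4}{(1+L\xi^2)^2}<0.$$

Moreover,

$$\begin{aligned}\mathcal E_{p,m}[k]-\mathcal E_{p_*,1}[k]={}&(2m+p-4-2\sqrt2)\big((1+\xi)k-1\big)\big((1-\xi)k+1\big)\\&-(2m-2)\big((1-\xi^2)k^2+\xi k\big),\end{aligned}$$

which is nonpositive by (EC.9). Hence $\Delta=K-k$ satisfies $\Delta(0)=0$ and

$$(1-\xi^2)\Delta'+\big[p(1-\xi^2)(K+k)+2(p+m-1)\xi\big]\Delta>0\quad\text{on }(0,c].$$

An integrating factor gives $\Delta>0$. □

### EC.3.2. Proof of Proposition 4

The range of $h$ is nonempty only if $\mu^2\ge7200$, which we therefore assume.

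Use polar coordinates $x'=a\omega'$ and $x''=b\omega''$. For fixed $(\omega',\omega'',x''')$, a function in $\mathrm{Lip}$ restricts to a 1-Lipschitz function of $x=(a,b)\in(0,\infty)^2$. Up to a positive factor, this slice contributes

$$\phi(v)=\int_{(0,\infty)^2}\Psi_h(x,v)\,(ab)^{m-1}dx$$

to $\Phi_h$, where now $f_+=e^{-|x|^2/2}\cosh\mu a$ and $f_-=e^{-|x|^2/2}\cosh\mu b$. It suffices to show that $\phi(v)\le\phi(u_0)$, with equality only if

$$\min(u_0,h)\le v\le\max(u_0,-h).\tag{EC.10}$$

Indeed, a maximizer of $\Phi_h$ then satisfies (EC.10) on almost every slice. By continuity it does so everywhere, and so it has the sign of $u_0$.

*Step 1: the rays of the barriers.* Fix $\lambda>0$. For $\theta\in(0,\pi/4)$, put

$$\chi=\cos2\theta,\qquad\xi=c\chi,\qquad\tau=\sqrt2\,\lambda\chi^{-c},\qquad\tau_\pm=(1\pm\xi)\tau,\qquad\kappa=k/\tau.$$

The $\theta$-derivative of the expression minimized in (4) is

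$$\tau\sin2\theta\,\Big[1-\frac a{2\tau\cos\theta}-\frac b{2\tau\sin\theta}\Big].$$

Both denominators increase strictly in $\theta$, because $\tau'/\tau=2c\tan2\theta>\tan\theta$. The bracket therefore increases from $-\infty$ to $1$, and its only zero is the unique minimizer. Consequently the segments

$$x(s)=\big((\tau_-+s)\cos\theta,\ (\tau_+-s)\sin\theta\big),\qquad-\tau_-<s<\tau_+,$$

partition the open quadrant. On them, $u_\lambda=s$ and $\partial_\lambda u_\lambda=-\chi^{1/\sqrt2}$.

The Jacobian of $(\theta,s)\mapsto x$ is

$$\partial_\theta x\cdot(\sin\theta,\cos\theta)=\tau'\sin2\theta+\tau(\chi+\xi)-s=\frac1\kappa-s,$$

which is positive by (EC.9). On each segment, the measure $(ab)^{m-1}dx$ thus has density proportional to

$$W(s)=(1-\kappa s)\big[(\tau_-+s)(\tau_+-s)\big]^{m-1}.$$

Set $W=0$ outside $(-\tau_-,\tau_+)$, and write $F_\pm(s)=f_\pm(x(\pm s))$. The next three steps prove that

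$$\int_0^hs^{p-1}\big[F_+(s)W(s)-F_-(s)W(-s)\big]ds>0.\tag{EC.11}$$

*Step 2: comparison of the densities.* Let $0<s<\min(\tau_-,h)$. Put $a_s=(\tau_-+s)\cos\theta$, $b_s=(\tau_++s)\sin\theta$ and $\Lambda=\min(\mu\tau/2,1)$. Then

$$\log\frac{F_+(s)}{F_-(s)}=-\sqrt2\,s\tau\chi+\mu\int_{b_s}^{a_s}\tanh\mu t\,dt.$$

We have $a_s\ge\tau/2$. Since $\cos\theta+\sin\theta\le\sqrt2$, we also have

$$a_s-b_s\ge\tau\chi\Big[\frac1{\cos\theta+\sin\theta}-c(\cos\theta+\sin\theta)\Big]\ge c\tau\chi.$$

By concavity of $\tanh$ and the bound $\tanh t\ge\frac34\min(t,1)$, the integral term is at least $\frac{3c}8\mu\tau\chi\Lambda\ge\frac1{10}\mu\tau\chi\Lambda$. Moreover, $s\le\min(\tau,\mu/30)\le\mu\Lambda/30$. Therefore

$$\log\frac{F_+(s)}{F_-(s)}\ge\frac{\mu\tau\chi\Lambda}{20}>0.\tag{EC.12}$$

*Step 3: segments with $\tau_+>h$.* Here $\mu\tau>\mu h/(1+c)>180$, so the lower bound in (EC.12) exceeds $9\chi$. For $s<\tau_-$, we have $\kappa s\le k$. The bounds $k\le\chi/(2c)$ and $k^2\le1/(8c(1-c))$ give

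$$\log\frac{W(-s)}{W(s)}\le\log\frac{1+k}{1-k}\le\frac{2k}{1-k^2}<9\chi.$$

So the integrand in (EC.11) is positive.

*Step 4: segments with $\tau_+\le h$.* Here $a\le2\tau\le\mu/15$ along the segment, so $\mu\tanh\mu a\ge a$. It follows that

$$(\log F_+)'=(\mu\tanh\mu a-a)\cos\theta+b\sin\theta\ge0.$$

Next, for $0<s<\tau_-$,

$$\frac12\log\frac{W(s)}{W(-s)}=\sum_{i\text{ odd}}\frac{(s/\tau_+)^i}i\Big[(m-1)\big((\tau_+/\tau_-)^i-1\big)-(\kappa\tau_+)^i\Big].$$

The bracket is nondecreasing in $i$, since $\kappa\tau_+\le1$. If all brackets are negative, so is the series. Otherwise, let $i_0$ index the first nonnegative bracket. Then the series divided by $s^{i_0}$ is nondecreasing.

In either case, there is $s_*\in[0,\tau_-]$ such that $W(s)-W(-s)$ is nonpositive on $(0,s_*)$ and nonnegative on $(s_*,\tau_+)$. By (EC.12) and the monotonicity of $F_+$, the left side of (EC.11) is at least

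$$F_+(s_*)\int_0^{\tau_+}s^{p-1}\big[W(s)-W(-s)\big]ds=\frac{F_+(s_*)\,\tau^{p+2m-2}}p\,\big(I'(\xi)-pkI(\xi)\big).$$

The equality uses the substitution $s=\tau(\sigma+\xi)$. The right side is positive by Lemma EC.1, which completes the proof of (EC.11).

*Step 5: sliding the barriers.* As $\lambda$ runs from $0$ to $\infty$, $u_\lambda(x)$ decreases from $u_0(x)$ to $-\infty$. Hence

$$\phi(\max(v,u_0))-\phi(v)=\int_0^\infty\!\!\int_{\{u_\lambda>v\}}\partial_t\Psi_h(x,u_\lambda)\,|\partial_\lambda u_\lambda|\,(ab)^{m-1}dx\,d\lambda.$$

Fubini's theorem applies because $\Psi_h(x,\cdot)$ has total variation $h^p(f_++f_-)$.

On each segment, $|\partial_\lambda u_\lambda|$ is a positive constant and $u_\lambda-v$ is nondecreasing. So $\{u_\lambda>v\}$ meets the segment in an interval $(s_0,\tau_+)$. The function $\partial_t\Psi_h(x(s),s)W(s)$ is nonpositive for $s<0$ and nonnegative for $s>0$, and its total integral is positive by (EC.11). Its integral over $(s_0,\tau_+)$ is therefore nonnegative, and is positive if $s_0<\min(\tau_+,h)$.

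It follows that $\phi(\max(v,u_0))\ge\phi(v)$. If $v<\min(u_0,h)$ somewhere, then $v<u_\lambda<h$ on a nonempty open set of pairs $(x,\lambda)$, and the inequality is strict.

The transformation $v(a,b)\mapsto-v(b,a)$ preserves both $\phi$ and $u_0$. Hence also $\phi(\min(v,u_0))\ge\phi(v)$, strictly if $v>\max(u_0,-h)$ somewhere. Applying the two operations in succession, in either order, turns $v$ into $u_0$. This proves $\phi(v)\le\phi(u_0)$, with equality only under (EC.10). □

### EC.3.3. Proof of Theorem 2

(I) Suppose $u_0$ solves (P). By Lemma 1, it maximizes some $\Phi_h$. Restricting to competitors that do not depend on $x'''$, we may assume $d=2m$. The function $u_0$ is its own blow-up at $0$, and $f_+(0)=f_-(0)$. Lemma 4(I) and Proposition 1(II) give $2m+p\ge4+2\sqrt2$.

(II) Put $h_1=240/\mu$, $h_2=\mu/30$ and

$$e(h)=1-h^{-p}\sup_{v\in\mathrm{Lip}}\Phi_h(v).$$

The function $e$ is nondecreasing, and the choice $v\equiv h$ shows that $e\le1/2$. Let $V=Yu_0(X)$. By Proposition 4, for $h\in[h_1,h_2]$,

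$$e(h)=\mathbb E_{\mathbb Q}\big(1-(V^+/h)^p\big)^+,\qquad\text{so}\qquad\tfrac12\,\mathbb Q(V\le h/2)\le e(h)\le\mathbb Q(V\le h).$$

The law of $V$ is the same in both classes. Given $Y=1$, the pair $(a,b)$ has density proportional to $(ab)^{m-1}(1+e^{-2\mu a})e^{-((a-\mu)^2+b^2)/2}$. Laplace's method gives

$$\lim_{\mu\to\infty}\mu^{-2}\log\mathbb Q(V\le t\mu)=-\tfrac12\big(1/\sqrt2-t\big)^2,\qquad0<t<1/\sqrt2.$$

Comparing $t=1/120$ with $t=1/60$ shows that $2e(2h_1)<e(h_2)$ for large $\mu$. Take any $\rho$ in the nonempty open interval defined by

$$e(2h_1)<R<\tfrac12e(h_2),\qquad R:=\big(\rho/(2h_1)\big)^p.$$

The function $(\rho/h)^p+e(h)$ is less than $2R$ at $h=2h_1$. It is at least $2R$ when $h\le h_1$ and when $h\ge h_2$. Since $2R<1/2$, (D) shows that no classifier without zeros is optimal.

By Lemma 1, a solution exists, and the signed distance of every solution maximizes $\Phi_h$ for some $h\in(h_1,h_2)$. By Proposition 4, every solution has the sign of $u_0$. □
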